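\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,listings,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\cd}[1]{\mbox{\texttt{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\title{LL/SC from Narrow CAS: Tight Amortized and Expected\\ Step Bounds without Per-Object Tags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load-Link/Store-Conditional (LL/SC) can be implemented from Compare-and-Swap (CAS) in constant time. The known ways of doing so for $P$ processes need words of $\Omega(\log P)$ bits, and they store a tag or a pointer with every object. We ask which of these two costs is inherent.

The first one is. If every shared base object has $W$ bits, then even a one-bit LL/SC object needs $\Omega((\log P)/W)$ steps per operation. This holds for arbitrary read-modify-write primitives, with unlimited space, for expected amortized cost, and in executions without any concurrency.

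We match this bound for every $W\ge 2$, and we remove the second cost. If each process has at most polynomially many (in $P$) outstanding LL operations, then $M$ LL/SC objects of $L$ words each can be implemented from $W$-bit read, write and CAS with $O(L+(\log P)/W)$ shared memory steps per operation. The algorithm is wait-free and linearizable. Its step bound holds deterministically in the amortized sense. With randomization, it also holds for each operation, in expectation and with high probability, against a strong adaptive adversary. The space is $(1+P^{-c})ML+P^{O(1)}L$ words, for any constant $c$. With pointer-width words we obtain deterministic worst-case $O(L)$ steps in $ML+P^{O(1)}(\sqrt M+L)$ words.
\end{abstract}

\section{Introduction}

A CAS checks that a word holds the value that was read earlier. An SC checks something stronger, namely that nobody has stored to the word in the meantime. Algorithms are easier to design with the stronger check, while machines provide the weaker one. A long line of work has therefore tried to find out how much the difference costs.

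Blelloch and Wei~\cite{BW} showed that it costs little if a word can hold a pointer. They implement $M$ LL/SC objects for $P$ processes with constant time operations and $O(M+kP^2)$ words, where $k$ bounds the number of outstanding LL operations per process. Two costs remain in their algorithm, in its predecessors, and in the recent randomized algorithm of Bencivenga, Habashi and Woelfel~\cite{BHW}. Operations access $\Omega(\log P)$ bits of shared memory even if the object holds a single bit, and every object carries $\Omega(\log P)$ bits of bookkeeping. Neither cost is visible when one counts pointer-width words up to constant factors. So these results do not tell us whether LL/SC is really a more expensive primitive than CAS of the same size.

We answer this question for amortized and for expected step complexity, treating the word size $W$ as a parameter. LL/SC costs $\Theta(\log P)$ bits of memory traffic per operation, and almost no storage per object. Throughout, time is the number of steps on shared memory, and space is the number of $W$-bit words, shared or private. We assume $P\ge2$.

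\begin{result}[Lower Bound]\label{res:lower}
Every implementation of an $L$-word LL/SC object for $P$ processes from base objects with at most $2^W$ states takes $\Omega(L+(\log P)/W)$ expected amortized steps per operation. This holds even if:
\begin{enumerate}
\item the base objects support arbitrary read-modify-write operations,
\item shared memory, private memory and randomness are unlimited,
\item the operations are fixed in advance and run one at a time.
\end{enumerate}
\end{result}

In particular, constant time requires base objects of $\Omega(\log P)$ bits, and no new instruction on narrower words can change this. If each operation is allowed to err with probability $\varepsilon$, a bound of $\Omega(\log\min(P,1/\varepsilon)/W)$ remains for large $P$ and small $\varepsilon$ (Theorem~\ref{thm:lower}). The proof runs the implementation backwards. The state of an LL/SC object can reveal which process used it last. That process's operations can then be undone, which reveals the process before it, and so on. The final configuration thus encodes the entire schedule, although each step contributes only $O(W)$ bits to it.

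\begin{result}[LL/SC from Narrow CAS]\label{res:upper}
Fix a constant $c\ge1$. Let $W\ge2$ and $T=L+\log(kP)/W$. There is a wait-free, linearizable implementation of $M$ $L$-word LL/SC objects for $P$ processes, each with at most $k$ outstanding LL operations, such that:
\begin{enumerate}
\item each operation takes $O(T)$ steps in expectation and with probability at least $1-P^{-c}$, against a strong adaptive adversary,
\item any $n$ operations starting from the initial configuration take $O(nT)$ steps in total, for all outcomes of the coin flips,
\item the space is $(1+P^{-c})ML+(kP)^{O(1)}L$ words,
\item the only primitives are read, write and CAS on $W$-bit words.
\end{enumerate}
\end{result}

Fixing the coins gives a deterministic wait-free algorithm with the same amortized bound. For $k\le P^{O(1)}$ both time bounds match Result~\ref{res:lower}, and the leading term $ML$ is the space needed just to store the values. The condition $W\ge2$ cannot be dropped for a deterministic algorithm with $P\ge3$, since one-bit CAS has consensus number two. CAS is easily implemented from LL/SC, so the same upper bounds hold for $L$-word CAS.

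The difficulty with narrow words is that a word can no longer hold a tag or a process id. Delayed processes can be poised to apply every possible CAS to a popular word, and no value stored there is safe from them. We therefore move the object periodically to a region of memory that no delayed process can damage, and we publish its location in more places than delayed processes can spoil.

This gives one object in polynomial space. A second, deterministic construction attaches such objects only to the locations that are in use, and keeps all other values in plain memory. It also improves the space bound at pointer width when $M$ is large.

\begin{result}[LL/SC in Place]\label{res:place}
If a word can hold a pointer, then $M$ $L$-word LL/SC objects for $P$ processes, each with at most $k$ outstanding LL operations, have a deterministic linearizable implementation with:
\begin{enumerate}
\item $O(L)$ worst-case steps per operation,
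\item $ML+O(kP^6(\sqrt M+L))$ words of space,
\item only single-word read, write and CAS.
\end{enumerate}
\end{result}

Our additive terms are much larger polynomials than those of~\cite{BW,BHW}. Also, the deterministic \emph{worst-case} bound of the algorithm in Result~\ref{res:upper} is only $O(PT)$.

Section~\ref{sec:lower} proves Result~\ref{res:lower}. Section~\ref{sec:single} implements a single object from narrow CAS, and Section~\ref{sec:many} derives Results~\ref{res:upper} and~\ref{res:place}.

\section{Related Work}

\textbf{LL/SC from CAS.} Table~\ref{tab} lists the closest wait-free implementations from bounded words; see~\cite{BW} for a longer list. The algorithm of~\cite{BHW} has the smallest additive term. It assumes a weak adaptive adversary, uses fetch-and-add, and stores a tag of $\lceil\log(kP)\rceil+1$ bits next to each value. The big atomics of Anderson et al.~\cite{Big} keep a value inline, together with a pointer to a backup copy. Their variant that avoids a permanent second copy is lock-free. Plotkin~\cite{Plotkin} showed that constant-size sticky bits are universal, with polynomial overhead. For single-writer \emph{registers}, efficient constructions of wide words from narrow ones are known~\cite{CW,ChenWei}.

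\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Work} & \textbf{Word size} & \textbf{Time} & \textbf{Space}\\\hline
Anderson and Moir~\cite{AM} & pointer & $O(L)$ & $O(P^2ML)$\\\hline
Jayanti and Petrovic~\cite{JP03}, $L=1$ & $\ge4\log P$ & $O(1)$ & $O(PM)$\\\hline
Blelloch and Wei~\cite{BW} & pointer & $O(L)$ & $O((M+P^2)L)$\\\hline
Bencivenga et al.~\cite{BHW} & value and tag & $O(1)$ expected & $O(M+P)$\\\hline
\textbf{Result~\ref{res:lower}} & any $W$ & $\Omega(L+(\log P)/W)^*$ & unlimited\\\hline
\textbf{Result~\ref{res:upper}} & any $W\ge2$ & $O(L+(\log P)/W)^*$ & $(1+P^{-c})ML+P^{O(1)}L$\\\hline
\textbf{Result~\ref{res:place}} & pointer & $O(L)$ & $ML+O(P^6(\sqrt M+L))$\\\hline
\end{tabular}
\caption{Bounds for $M$ LL/SC objects when $k$ is constant. Starred bounds apply to both amortized and expected time.}
\label{tab}
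\end{table}

\textbf{Lower bounds.} Aghazadeh and Woelfel~\cite{AW} proved that a deterministic wait-free LL/SC bit built from $m$ bounded CAS objects and registers takes $\Omega(P/m)$ steps. This gives nothing once $m\ge P$. Jayanti, Tan and Toueg~\cite{JTT} proved a linear worst-case bound for deterministic implementations from historyless objects and resettable consensus objects. That bound concerns particular primitives and a single expensive operation. Chan, Giakkoupis and Woelfel~\cite{CGW} studied word size for a different problem, recoverable mutual exclusion. Our argument is closest in spirit to the encoding of executions by Fan and Lynch~\cite{FL} and to Moser's entropy compression~\cite{Moser}.

\textbf{Techniques.} We use hazard pointers~\cite{Michael}, one consensus per update~\cite{Herlihy}, round-robin helping~\cite{JP05}, and the trees of narrow words that underlie multivalued registers~\cite{CW} and max registers~\cite{AAC}. Sampling a large array in order to avoid delayed writers is an idea of Aspnes and Censor-Hillel~\cite{AC}. Baig et al.~\cite{Baig} used amortization to get around the bound of~\cite{JTT} for counters. Those two algorithms use unbounded values or unbounded memory. Attaching a large synchronization structure to a location on demand is familiar from lock inflation~\cite{Bacon}.

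\section{Preliminaries}

Processes $0,\dots,P-1$ run asynchronously and may crash. In one \emph{step}, a process applies an atomic operation to one shared base object. The operation and the object's state determine the response and the new state. In our algorithms each base object is a $W$-bit word that supports read, write and CAS. Unlike~\cite{BW}, we do not charge for local computation. We do count the private memory that a process keeps between operations. Logarithms are base two.

An LL/SC object stores a value, which LL returns. A process has a \emph{valid link} if it has performed an LL and no SC has succeeded since its latest LL. VL returns whether the caller has a valid link. SC$(v)$ returns the same answer, and if the answer is true, it \emph{succeeds} and sets the value to $v$. An LL is \emph{outstanding} until its caller performs an SC on that object or gives up the link with a CL (clear link) operation. A process has at most one outstanding LL per object.

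Our correctness condition is linearizability~\cite{HW}. We call an algorithm \emph{wait-free} if each operation finishes in a bounded number of its own steps for all outcomes of the coin flips. A \emph{strong adaptive adversary} picks the operations and the schedule, and sees each coin as soon as it is flipped. Our probability bounds for an operation hold conditioned on any history that precedes its invocation.

A \emph{field} is a variable that may span several words. It is read and written one word at a time. A read is guaranteed to return $v$ if some write of $v$ finished before the read began, and all writes that take a step between the start of that write and the end of the read also write $v$. Any other read may return an arbitrary element of the field's range.

\section{A Lower Bound for LL/SC}\label{sec:lower}

Say that an implementation has \emph{error} $\varepsilon$ if the following holds for every fixed sequence of operations run one at a time. The operations terminate with probability one, and the last one returns the response required by the specification with probability at least $1-\varepsilon$. Linearizable implementations have error $0$.

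\begin{theorem}\label{thm:lower}
Consider an implementation of a one-bit LL/SC object with error $\varepsilon\le1/2$, from any number of base objects with at most $2^W$ states each. Let $Q=\min(P,1/\varepsilon)$. For every $n\ge P$ there is a sequence of $P+3n$ operations which, when run one at a time, takes at least $(\log Q-8)/(16W)$ expected steps per operation.
\end{theorem}

\begin{proof}
We may assume $Q>256$. First, each process performs an LL. Then there are $n$ turns. In turn $j$, a process $p_j$ performs LL, SC$(0)$ and LL. The $p_j$ are independent and uniform. Let $s$ be the total number of steps, and let $\rho$ denote all the random tapes of the implementation, which are independent of the $p_j$.

The \emph{log} of a process consists of the number of turns it has taken and, for each of its steps, the state in which it found the accessed object. Given $\rho$, the log lets us replay the process. So it determines the local state of the process, the objects it accessed, and the boundaries between its turns. Let $C_j$ consist of all logs and the states of all base objects after turn $j$. Note that $\rho$ determines $C_0$.

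\emph{Turns are reversible.} Given $\rho$, the pair $(C_{j-1},p_j)$ determines $C_j$. Conversely, $(C_j,p_j)$ determines $C_{j-1}$: delete the last turn from the log of $p_j$, and restore each object accessed in that turn to the state in which the turn first found it. Writing $\Ent$ for entropy, we get
\[
\Ent(C_j\mid\rho)+\Ent(p_j\mid C_j,\rho)=\Ent(C_{j-1},p_j\mid\rho)=\Ent(C_{j-1}\mid\rho)+\log P .
\]

\emph{The last process can be recognized.} Let $Y$ be the set of processes whose VL would return true if it were the next operation after turn $j$. (If VL is not supported, use SC.) The set $Y$ is a function of $C_j$ and $\rho$. According to the specification, $p_j$ is the only process with a valid link. Hence $\delta=\Pr[p_j\notin Y]\le1/2$ and $\E|Y|\le1+\varepsilon P\le2P/Q$. It follows that $\E[\,|Y|\mid p_j\in Y]\le4P/Q$. Conditioning on whether $p_j\in Y$ and applying Jensen's inequality gives
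\[
\Ent(p_j\mid C_j,\rho)\le1+\delta\log P+(1-\delta)\log\frac{4P}{Q}\le\log P-\tfrac12\log Q+2 .
\]
Summing the first display over $j$, we obtain $\Ent(C_n\mid\rho)\ge n(\frac12\log Q-2)$.

\emph{The final configuration has a short code.} Write the number of turns of each process in unary, using $n+P$ bits in all. Then write the logs, using $W$ bits per step. Finally, write the last state of each accessed object, in order of first appearance in the logs, using at most $W$ bits per step. A decoder that knows $\rho$ replays the processes, so it knows where each log ends and which objects were accessed. The code is therefore prefix-free, and $\Ent(C_n\mid\rho)\le2n+2W\,\E[s]$.

The two bounds give $\E[s]\ge n(\log Q-8)/(4W)$. Some fixed choice of $p_1,\dots,p_n$ has at least this expected cost, and it consists of at most $4n$ operations.
\end{proof}

For the term $\Omega(L)$ in Result~\ref{res:lower}, let one process repeatedly store a fresh uniformly random value with LL and SC, and let another process read each value with LL. Given the coins and the reader's past, the states that the reader finds form a prefix-free code for $LW$ random bits. Each such LL thus takes at least $L$ expected steps. Averaging fixes the values, and the larger of the two bounds gives Result~\ref{res:lower}.

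\section{One LL/SC Object from Narrow CAS}\label{sec:single}

Let $\omega=\lceil(\log P)/W\rceil$, so that a field of $O(\log P)$ bits can be accessed in $O(\omega)$ steps.

\begin{theorem}\label{thm:single}
Let $W\ge2$ and $P^2\le N\le P^{O(1)}$. An $L$-word LL/SC object has a linearizable implementation in $P^{O(1)}L$ words in which every operation takes $O(L+\omega)$ steps, except for \emph{slow} LL operations, which take $O(L+P\omega)$ steps. Each LL is slow with probability at most $2P/N$ against a strong adaptive adversary. In every execution with $n$ operations, at most $2n/P$ are slow.
\end{theorem}

\subsection{Implementation}

The life of the object is divided into \emph{rounds}, one for each successful SC. A \emph{phase} consists of $R=N+5P+5$ rounds, numbered from $0$, and takes place in a region of memory called an \emph{arena}. Each round of a phase has its own words in the arena, so late steps from one round cannot disturb another. Pseudo-code appears in Figures~\ref{fig:ll} and~\ref{fig:sc}.

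All trees below have degree $d=\min(P,2^W-1)\ge2$ and depth $O(\omega)$. Each internal node is one word that names a child. The routine \cd{descend} follows these names from the root and returns the leaf it reaches. If it meets a word that names no child, it returns an arbitrary leaf.

\textbf{Rounds.} For each round $i$, an arena has a record \cd{state[i]}, a proposal \cd{prop[i][p]} for each process $p$, an election tree \cd{vote[i]} with $P$ leaves, and a field \cd{win[i]}. Records and proposals have four parts: a value \cd{val}, an arena \cd{next}, a \cd{report} naming two arenas, and the parity \cd{par} of the phase. In an election tree, $0$ means empty and the children are named $1,\dots,d$.

An SC writes its proposal, climbs from its leaf to the root while claiming empty nodes, and descends to find the winner. If the round is still in progress, it copies the winner's proposal to the next record and ends the round. Afterwards it erases its own path.

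\textbf{The round counter.} The number of the round is kept in a tree \cd{count} with leaves $0,\dots,R-1$, whose children are named by the base-$d$ digits $0,\dots,d-1$. When the counter is $i$, the nodes on the path to leaf $i$ hold the digits of $i$, nodes to the left of the path hold $d-1$, and nodes to the right hold $0$. The routine \cd{advance(count,i)} is one CAS. It is applied to the lowest common ancestor of leaves $i$ and $i+1$, and changes the digit of $i$ to that of $i+1$. If the counter is at least $i$, this CAS succeeds exactly when the counter equals $i$.

\textbf{Arenas.} There are $4P+4$ arenas, grouped into $2P+2$ pairs of \emph{twins}. Each has a one-word status \cd{stat}, which is \cd{CLEAN}, \cd{LIVE} or \cd{DEAD}. It also has a bit \cd{ending} and one \cd{mark} bit for each pair. These bits and the counter are the arena's \emph{scratch words}, which we divide into $R$ slices of $O(1)$ words. Round $i$ zeroes slice $i$ of the \emph{twin} of the arena in use. Thus a process that protects the arena it works in also protects the arena it cleans.

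A process $p$ announces its arena in \cd{A[p].cur}, and the arena it may move to in \cd{A[p].nxt}. The rounds of a phase prepare the next move as follows.
\begin{itemize}
\item \emph{Census.} Round $q<P$ marks the pairs announced by process $q$.
\item \emph{Search.} Round $P+a$, for $0\le a<4P+4$, examines arena $a$. The phase \emph{chooses} the arena that is in \cd{next} when the search ends.
\item \emph{Posting.} Round $5P+4+h$, for $0\le h<N$, writes the chosen arena into \emph{hint} $h$. There is one array of hints for each parity.
\item \emph{Final round.} Round $R-1$ makes the chosen arena \cd{LIVE}.
\end{itemize}

\textbf{Finding the arena.} An LL first tries the arena it used last. Next it tries two random hints, and only as a last resort does it sweep through all arenas. An LL is \emph{slow} if it calls \cd{sweep}. Each candidate is tested by \cd{current}, so a wrong hint only wastes time.

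\textbf{Mailboxes.} An LL might be overtaken by one phase after another. It therefore begins by arming a \emph{mailbox}, which the census will fill. A mailbox has a one-word status (\cd{IDLE}, \cd{ARMED} or \cd{FULL}), an answer field for each process, and a tree with $P$ leaves. Each process owns $3P$ mailboxes and groups its calls to \cd{nextMailbox} into batches of $P$. Call $q$ of a batch reads the announcement \cd{A[q].box}. The calls of a batch return $P$ distinct mailboxes that were neither returned nor read from an announcement in the previous batch.

\textbf{Initialization.} Each pair has one \cd{CLEAN} and one \cd{DEAD} arena, except that arena $0$ is \cd{LIVE} in place of \cd{CLEAN}. Its record \cd{state[0]} holds the initial value and parity $0$. All scratch words and election trees are zero, all hints name arena $0$, and all mailboxes are \cd{IDLE}.

\begin{figure}[t]
\begin{lstlisting}
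shared:  arenas, mailboxes, H[2][N], Req[P], A[P] with fields cur, nxt, box
private: link = NULL;  last = arena 0;    // a link is a triple (u, i, s)

bool current(u) {
  if (u.stat != LIVE) return false;
  ok = (u.ending == 0) || (u.state[R-1].next.stat == CLEAN);
  return ok && u.stat == LIVE; }

bool attach(u) {
  A[p].cur = u;
  if (!current(u)) return false;
  i = descend(u.count);
  link = (u, i, u.state[i]);  last = u;  return true; }

bool probe() { h = uniformly random in {0,...,N-1};
               return attach(H[0][h]) || attach(H[1][h]); }
bool sweep() { for (each arena u) if (attach(u)) return true;
               return false; }

Value find(m) {
  if (attach(last)) return link.s.val;
  for (look in [probe, sweep]) {
    if (look() || look()) return link.s.val;
    if (m.stat == FULL) {
      (u, v) = m.answer[descend(m.tree)];
      return attach(u) ? link.s.val : v; } } }

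Value LL() {
  link = NULL;  m = nextMailbox();  m.stat = ARMED;  Req[p] = m;
  v = find(m);  m.stat = IDLE;  return v; }

bool VL() {
  return link != NULL && descend(link.u.count) == link.i && current(link.u); }
\end{lstlisting}
\caption{LL and VL from narrow CAS, for process \cd{p}. Conditions are evaluated from left to right.}
\label{fig:ll}
\end{figure}

\begin{figure}[t]
\begin{lstlisting}
void help(q) {
  m = Req[q];  A[p].box = m;
  if (m.stat == ARMED && VL()) {
    m.answer[p] = (link.u, link.s.val);
    for (x from the parent of leaf p up to the root of m.tree) x = child toward p;
    CAS(m.stat, ARMED, FULL); } }

bool SC(v) {
  if (link == NULL) return false;
  (u, i, s) = copy of link;
  zero slice i of twin(u);  twin(u).stat = CLEAN;
  if (i < P) { help(i);  s.report = (A[i].cur, A[i].nxt); }
  if (round i examines arena a)
    if (pair(a) != pair(u) && !u.mark[pair(a)] && a.stat == CLEAN) s.next = a;
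  s.val = v;  u.prop[i][p] = s;
  for (x from the parent of leaf p up to the root of u.vote[i])
    CAS(x, 0, child toward p);
  w = descend(u.vote[i]);
  A[p].nxt = s.next;
  if (VL()) {                                            // the commit block
    s = u.prop[i][w];  u.win[i] = w;
    if (i < P) for (a in s.report) u.mark[pair(a)] = 1;
    if (round i posts hint h) H[1 - s.par][h] = s.next;
    if (i < R-1) { u.state[i+1] = s;  advance(u.count, i); }
    else { s.par = 1 - s.par;  s.next.state[0] = s;  u.ending = 1;
           if (CAS(s.next.stat, CLEAN, LIVE)) u.stat = DEAD; } }
  for (x on the path from leaf p to the root of u.vote[i]) x = 0;
  link = NULL;  return u.win[i] == p; }
\end{lstlisting}
\caption{SC from narrow CAS, for process \cd{p}.}
\label{fig:sc}
\end{figure}

\subsection{Correctness Proof}

Phase $0$ starts in the initial configuration, in arena $u_0=0$. Phase $\phi\ge1$ starts at the $\phi$th successful CAS on the status of an arena, and $u_\phi$ denotes that arena. The latest phase to have started and its arena are \emph{current}. Round $i$ of phase $\phi$ is \emph{in progress} while $\phi$ is current and the counter of $u_\phi$ equals $i$.

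We first state three lemmas, and then prove them together by induction on the length of the execution. Each proof uses the other lemmas only for earlier steps.

\begin{lemma}\label{lem:current}
If $u$ is current throughout a call to \cd{current(u)}, the call returns true. If the call returns true, then $u$ is current at some point during the call.
\end{lemma}

For each call that returns true, fix such a point. If the call is made by \cd{attach} and the point lies in phase $\phi$, we say that the resulting link and its SC \emph{belong to} $\phi$. The process \emph{holds} $u_\phi$ from that point until it completes the SC or starts another LL. A final-round SC that enters the commit block also holds \cd{s.next}, from the point fixed for the VL that guards the block until the SC returns. Two facts can be read off the code. A held arena is announced, in a field that does not change, for as long as it is held. A process modifies an arena only while holding that arena or its twin.

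\begin{lemma}\label{lem:arena}
\begin{enumerate}
\item[(a)] Suppose a process holds an arena from a point in phase $\phi$ until the census of a phase $\psi>\phi$ ends. Then $\psi$ marks the pair of that arena and does not choose from it.
\item[(b)] When the search of phase $\phi$ ends, the chosen arena lies outside the pair of $u_\phi$. It is \cd{CLEAN}, and its scratch words and election trees are zero. Until its pair is chosen again, the pair is modified only by final-round SCs of $\phi$ and by SCs of $\phi+1$.
\item[(c)] The CAS on \cd{s.next.stat} by a final-round SC of $\phi$ succeeds if and only if $\phi$ is current. Hence $u_{\phi+1}$ is the arena chosen by $\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] A successful \cd{attach} links to a round that is in progress at some point during the call, and obtains that round's record.
\item[(b)] If a VL with a link returns true, the linked round is in progress at some point during the call. If it returns false, the round has ended.
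\item[(c)] All SCs of a round that enter the commit block obtain the same $w$, called the \emph{winner}, and the same proposal. The winner's SC performs all its steps up to and including the writing of this proposal while the round is in progress.
\item[(d)] An SC with a link returns only after its round has ended, and returns true if and only if its caller is the winner.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:current}]
Suppose $u=u_\phi$ and $\phi$ is current throughout the call. By Lemma~\ref{lem:arena}, $u$ is \cd{LIVE}. If \cd{u.ending} is $1$, then the final round of $\phi$ has begun. In that case \cd{u.state[R-1].next} is the chosen arena, which is still \cd{CLEAN}. So the call returns true.

Now suppose the call returns true. If a phase starts in $u$ during the call, we are done. Otherwise $u$ is \cd{LIVE} at all times between the two reads of its status, because only the start of a phase makes an arena \cd{LIVE}. Let $\phi$ be the last phase that started in $u$, and suppose $\phi$ ended before the first read. The SC that started $\phi+1$ has then not written \cd{DEAD} by the second read. So it holds both $u$ and $u_{\phi+1}$ between the reads, and by Lemma~\ref{lem:arena} neither pair has been chosen again. The call therefore finds \cd{u.ending} equal to $1$, finds $u_{\phi+1}$ in \cd{u.state[R-1].next}, and finds that $u_{\phi+1}$ is not \cd{CLEAN}. It returns false, a contradiction.
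\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arena}]
(a) Let $q$ be the process. By Lemma~\ref{lem:round}(c), the winner of round $q$ of $\psi$ reads \cd{A[q]} during that round, so its report contains the arena. The process that ends the round sets the mark first. The search accepts only unmarked pairs, and we show next that it accepts some arena.

(b) Only the reports of winners are marked, so at most $2P$ pairs are marked. At least one of the $2P+2$ pairs is thus unmarked and different from the pair of $u_\phi$. Consider any such pair. By the argument for (a), all holds on it from earlier phases end before the census does. So nobody modifies it during the search.

We claim that exactly one of its arenas is \cd{CLEAN}, that the scratch words of this arena are zero, and that the election trees of both arenas are zero. This is true if the pair has never been used. Otherwise, let $\chi$ be the last phase that used it. Every SC of $\chi$ that has begun has also finished. The $R$ winners of $\chi$ zeroed all slices of the twin of $u_\chi$ and made it \cd{CLEAN}. The SC that started $\chi+1$ made $u_\chi$ \cd{DEAD}. Every process that applied a CAS to an election node later wrote $0$ to it, so all these nodes are zero. This proves the claim.

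The winner of the round that examines this \cd{CLEAN} arena puts it in \cd{next}. Later winners can only replace it by another arena with the same properties. Finally, until the pair is chosen again, the only new holds on it are those of final-round SCs of $\phi$ and those of links that belong to $\phi+1$.

(c) By (b), the chosen arena stays \cd{CLEAN} until the first such CAS, which starts phase $\phi+1$. It can become \cd{CLEAN} again only after a later phase chooses its twin. By (a), this does not happen while the SC in question holds it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let the link belong to phase $\phi$. By Lemma~\ref{lem:arena}, the counter and the election trees of $u_\phi$ start at zero, and the arena is neither cleaned nor reused while it is held.

We first show that \cd{descend(u.count)} returns a value that the counter had during the call. We claim that whenever the descent reaches a node, the counter has been at a leaf below that node at some earlier point of the call. This is clear for the root. Assume it for a node $x$. If the counter is below $x$ when $x$ is read, then it is below the child that $x$ names. Otherwise it has moved past $x$. Then $x$ names its last child, and the counter passed through that child on the way. The claim follows, and at a leaf it is the desired statement.

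(a) Let $i$ be the value read. The counter equals $i$ at some time after the point fixed for \cd{current}. If $\phi$ is current at that time, round $i$ is in progress. If not, then $i=R-1$, and this round was in progress just before $\phi$ ended, which was during the call. The record of a round is completely written before the round starts. By (c) for the preceding round, late writers write the same contents.

(b) The caller holds $u_\phi$, so no later phase uses this arena. If VL returns true, then the counter equals $i$ at some point of the call, and $\phi$ is still current at a later point. If it returns false, then either the counter has passed $i$ or, by Lemma~\ref{lem:current}, $\phi$ has ended.

(c) and (d). An SC reaches its erasing loop only after its round has ended. Indeed, either its VL returned false, or it applied the CAS that ends the round, and this CAS fails only if the round has already ended. So while the round is in progress, each node of its election tree changes at most once. Moreover, a nonzero node names either a nonzero child or a leaf whose proposal is complete.

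An SC that enters the commit block finished its descent before the round ended, by (b). The root was nonzero after its climb. All such SCs therefore follow the same path, to a process $w$ that wrote its proposal during the round. A process performs at most one SC per round, since the round is over when that SC returns. So the proposal is not overwritten. The process that ends the round has already written $w$ to \cd{win[i]}, and all other writers of this field write $w$ too.
\end{proof}

We turn to the mailboxes and the hints.

\begin{lemma}\label{lem:mail}
Consider an LL by $p$ with mailbox $m$.
\begin{enumerate}
\item[(a)] If the LL reads an answer $(u,v)$ from $m$, then at some earlier point during the LL, $u$ was current and $v$ was the value in the record of the round in progress.
\item[(b)] If two phases start during its call to \cd{find}, then $m$ is \cd{FULL} from the start of the second until \cd{find} returns.
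\end{enumerate}
\end{lemma}

\begin{proof}
(a) A helper announces $m$ before it sees that $m$ is \cd{ARMED}. Between two uses of $m$, process $p$ completes a batch in which it does not use $m$ and does not find $m$ in any announcement. So all helpers of earlier uses have finished before this LL arms $m$.

A helper of the present use writes its answer at most once, because $m$ is no longer \cd{ARMED} after it finishes. It writes the answer before the path, and writes the path from the bottom up. If $m$ is \cd{FULL}, then the root was written in the present use. Every node written in the present use names a child, or an answer, that was completely written before it in the present use. The descent thus ends at the answer of a helper whose VL returned true after $m$ was armed. Now apply Lemma~\ref{lem:round}(b).

(b) A whole phase takes place during \cd{find}. The winner of its round $p$ runs \cd{help(p)} while that round is in progress. It reads $m$ from \cd{Req[p]}, and either finds $m$ already \cd{FULL} or passes its VL and leaves $m$ \cd{FULL}.
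\end{proof}

\begin{lemma}\label{lem:hint}
For each phase $\phi$ there is a set $B_\phi$ of at most $P$ indices, determined by the time $\phi$ starts, such that for $h\notin B_\phi$ the hint $\cd{H}[\phi\bmod2][h]$ equals $u_\phi$ throughout $\phi$.
\end{lemma}

\begin{proof}
Take $B_0=\emptyset$. For $\phi\ge1$, consider the SCs that are running when phase $\phi-1$ starts, and let $B_\phi$ contain the hints posted by their rounds. Let $h\notin B_\phi$. The process that ended the round of $\phi-1$ that posts $h$ first wrote $u_\phi$ to this hint. Other SCs of $\phi-1$ write the same value, and SCs of $\phi$ write to the other array. An SC of a phase before $\phi-1$ that enters the commit block began before $\phi-1$ started, by Lemma~\ref{lem:round}(b). If it posts $h$, then it also finished before $\phi-1$ started, as $h\notin B_\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
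\emph{Termination.} By Lemma~\ref{lem:current}, a sweep fails only if a phase starts during it. After two failed sweeps the mailbox is \cd{FULL}, so \cd{find} always returns a value. A failed \cd{attach} takes $O(\omega)$ steps and a successful one takes $O(L+\omega)$. The worst-case step bounds follow from the code. There are $O(P)$ arenas of $O(RP(L+\omega))$ words, $3P^2$ mailboxes of $O(P(L+\omega))$ words, and $2N$ hints, which gives the space bound.

\emph{Linearizability.} Linearize the SC of each winner at the step that ends its round. This step lies within the SC by Lemma~\ref{lem:round}(c) and (d). The value of the object is then always the value in the record of the round in progress. Linearize an LL that obtains a link, and a VL that returns true, at a point of the call where the linked round is in progress. Linearize a VL or SC that returns false at its response. By Lemma~\ref{lem:round}, all these responses are correct for a caller that has a link.

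An LL that obtains no link returns an answer $(u,v)$ for which \cd{attach(u)} failed. Linearize it at the point given by Lemma~\ref{lem:mail}(a). By Lemma~\ref{lem:current}, the phase that was current at that point ended before the LL returned. So an SC succeeded in between, and later VL and SC operations are right to return false. The variable \cd{link} is otherwise \cd{NULL} only before the first LL and after an SC, when the caller has no valid link either.

\emph{Probability of a slow LL.} Call a probe \emph{unlucky} if its index lies in $B_\phi$, where $\phi$ is current when the index is drawn. The set is determined before the draw, so this has probability at most $P/N$ whatever the adversary does. By Lemmas~\ref{lem:current} and~\ref{lem:hint}, any other probe fails only if a phase starts during it. If neither probe is unlucky, then one of them succeeds or, by Lemma~\ref{lem:mail}(b), the mailbox is \cd{FULL} afterwards. In both cases the LL is not slow.

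\emph{Number of slow LLs.} Fix a process. If no phase starts during one of its slow LLs, that LL sets \cd{last} to the current arena, and no further LL is slow until a phase starts. So a phase starts between the beginning of each slow LL and the end of the next one. Likewise, a phase other than phase $0$ starts before the first slow LL ends. Each start lies in at most two of these intervals. Every start after phase $0$ is preceded by $R\ge P^2$ successful SCs of its own. Hence there are at most $2P\cdot n/P^2$ slow LLs in all.
\end{proof}

\section{Many LL/SC Objects in Place}\label{sec:many}

The object of Section~\ref{sec:single} is too large to provide $M$ copies of it. We now use a small number of such objects, which we call \emph{cells}, to serve many locations. Since cells are linearizable, we treat their operations as atomic. They are built for $2P$ processes, because each process has a second identity, its \emph{cleaner}, with separate links.

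\subsection{Implementation}

We describe an instance for $S$ objects. Each object has a \emph{home} of $L$ plain words, which initially holds its value. The objects are divided into at most $b$ \emph{blocks} of at most $b=\lceil\sqrt S\,\rceil$ objects.

A \emph{slot} is a cell that holds either \cd{NULL} or the name of a \emph{node}, which is then \emph{attached} to the slot. All slots start at \cd{NULL}. There are two levels.
\begin{itemize}
\item At the \emph{block level} there is one slot per block. A node is an \emph{overlay}, which is an array of $b$ slots, one for each object of a block.
\item At the \emph{object level} the slots are those in the overlays. A node is a \emph{data cell}, which holds an $L$-word value.
\end{itemize}
Each level runs its own copy of the routines in Figure~\ref{fig:open}.

\begin{figure}[t]
\begin{lstlisting}
Node open(Slot x) {                             // creates a handle e with e.x = x
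  announce x in an unused entry;
  repeat twice {
    z = x.LL();
    if (z != NULL) x.SC(z);
    else { z = alloc();                         // sets z.busy = 1
           z.LL();  z.SC(home(x));              // object level only
           if (!x.SC(z)) z.busy = 0; } }
  return x.LL(); }

void close(Handle e) {
  clear the entry of e;  duties.add(e);
  run the cleaner for a constant number of actions; }

cleaner: repeat forever {                       // each iteration is one pass
  D = copy of duties;
  keep one handle per slot in D, and discharge the others;
  for (e in D) e.z = e.x.LL();
  seen = the contents of all announcement entries;          // the scan
  for (e in D such that e.x is not in seen) {
    if (e.z != NULL) {
      announce e.x in the entry of this cleaner;
      v = e.z.LL();                             // object level only
      if (e.x.VL()) {
        home(e.x) = v;                          // object level only
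        if (e.x.SC(NULL)) e.z.busy = 0; }
      clear the entry of this cleaner; }
    discharge e; } }
\end{lstlisting}
\caption{Attaching nodes on demand. Discharging a handle removes it from the private list \cd{duties}.}
\label{fig:open}
\end{figure}

\textbf{Handles.} A call to \cd{open(x)} creates a \emph{handle} on $x$ and returns the node attached to $x$, attaching one if necessary. A closed handle becomes a \emph{duty} of the cleaner, which eventually tries to detach the node and then \emph{discharges} the handle. Let $h$ bound the number of open handles per process at the level in question. Each process has $h$ announcement entries and its cleaner has one, for a total of $a=P(h+1)$. An \emph{action} is one cell operation, one access to a field or a home, or one discharge.

\textbf{Operations.} An LL opens the slot of the object's block. It then opens the object's slot in the resulting overlay, and performs LL on the resulting data cell. If the process already has an outstanding LL on the object, it reuses its handles. VL and SC are applied to the same data cell, and return false if there is no outstanding LL. SC and CL then close the object-level handle. \emph{A block-level handle is closed only when its object-level handle is discharged.}

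\textbf{Allocation.} Each node has a \cd{busy} bit, initially $0$. Let $\Lambda=P(h+3a+2)$. Each process owns $3\Lambda$ nodes and groups its calls to \cd{alloc} into batches of $\Lambda$. Each call reads the bits of three of its nodes, so that a batch reads them all. A batch returns $\Lambda$ distinct nodes that the previous batch did not return and found not to be busy. The first batch returns any $\Lambda$ of the nodes.

\subsection{Correctness Proof}

The first three lemmas apply to both levels. A \emph{version} of a slot is a maximal interval with no successful SC on it. An \emph{eviction} is a successful \cd{SC(NULL)}. A handle is \emph{active} from the end of the first iteration in its \cd{open} until it is closed.

\begin{lemma}\label{lem:quiet}
Suppose a cleaner performs LL on $x$ in version $V$, and its next scan does not see $x$. Then no handle on $x$ is active at any time in $V$ after that scan. Consequently, \cd{open(x)} returns a node that stays attached to $x$ until the handle is closed.
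\end{lemma}

\begin{proof}
Consider a handle that is active at such a time. Some SC on $x$ succeeded during the first iteration of its \cd{open}: either its own SC or one that made its own fail. So the handle's announcement was complete before $V$ began. It was then in place throughout the scan, a contradiction.

It follows that $x$ is not evicted while a handle on it is active. If the second iteration finds \cd{NULL}, then its own SC or a competing one attaches a node. Every other successful SC in \cd{open} stores the name that is already there.
\end{proof}

\begin{lemma}\label{lem:duty}
If a node is attached to $x$, then some handle on $x$ has not been discharged.
\end{lemma}

\begin{proof}
The last successful SC on $x$ was performed by the \cd{open} of some handle $e$. Suppose all handles on $x$ have been discharged. A duplicate is discharged only if another handle on $x$ stays in $D$. So some pass that began after $e$ was closed performed LL on $x$, did not see $x$ in its scan, and went on to discharge a handle on $x$. No SC on $x$ had succeeded since that LL. The pass therefore evicted $x$, a contradiction.
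\end{proof}

\begin{lemma}\label{lem:count}
If the constant in \cd{close} is large enough, then each process has at most $h+3a$ undischarged handles, and \cd{alloc} always finds a node that is not busy.
\end{lemma}

\begin{proof}
A pass with $|D|\le2a$ takes $O(a)$ actions. Choose the constant so that at most $a$ handles are closed during such a pass. At most $a$ handles of $D$ survive the pass, since they are on distinct slots seen in the scan. By induction, every pass has $|D|\le2a$, and there are never more than $3a$ duties.

By Lemma~\ref{lem:duty}, at most $P(h+3a)$ nodes are attached at any time. Each process and each cleaner accounts for at most one more busy node, so at most $\Lambda$ nodes are busy. Only its owner makes a node busy. Thus a node that a batch finds busy was either busy when the batch began or was returned by that batch. This leaves at least $\Lambda$ nodes for the next batch.
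\end{proof}

We now put the levels together. While an object-level handle is undischarged, its block-level handle is open, and by Lemma~\ref{lem:quiet} the overlay stays attached to the same block. So \cd{home(x)} is well defined whenever it is accessed. When an overlay is evicted, all handles on its slots have been discharged. At that point no access to a home in that block is under way, and by Lemma~\ref{lem:duty} all slots of the overlay are \cd{NULL}. The overlay can therefore be reused as it is.

Define the \emph{value} of an object to be the value of its data cell if its block has an overlay in which its slot is not \cd{NULL}. Otherwise, define it to be the contents of its home.

\begin{lemma}\label{lem:value}
The value of an object changes only when an SC operation on that object succeeds on its data cell.
\end{lemma}

\begin{proof}
Attaching or evicting an overlay changes no value, by the preceding paragraph. So fix a period in which one overlay is attached to the object's block, and let $x$ be the object's slot. Nobody writes to the home in this period before a data cell is first attached to $x$.

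Suppose a cleaner evicts $x$, ending version $V$, after writing $v$ to the home. By Lemma~\ref{lem:quiet}, the data cell does not change between the end of this cleaner's scan and the eviction. So it holds $v$ at the eviction. Any other write to the home is made by a cleaner whose VL on $x$ succeeded in some version $V'$ in which $x$ is not \cd{NULL}. There are three cases.
\begin{itemize}
\item $V'$ precedes $V$. That cleaner announced $x$ before $V$ began. The evicting cleaner's scan did not see $x$, so that write finished before the write of $v$ began.
\item $V'=V$. That cleaner read the data cell in $V$, after a scan of its own that did not see $x$. By Lemma~\ref{lem:quiet}, it also read $v$.
\item $V'$ follows $V$. That write begins after a data cell is next attached to $x$.
\end{itemize}
Hence the home holds $v$ from the eviction until the next attachment.

A process that attaches a data cell reads the home between an LL that returns \cd{NULL} and a successful SC. It therefore reads the object's value. It succeeds in storing this value in the new data cell, since nobody else performs an SC on an unattached one. So attachments and evictions both preserve the value. An attached data cell is busy, so it is modified only by SC operations on its object.
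\end{proof}

Linearize LL, VL and SC at their operation on the data cell. By Lemma~\ref{lem:quiet}, an object keeps the same data cell for as long as some LL on it is outstanding. During that time, the successful SCs on the cell are exactly the successful SCs on the object. Together with Lemma~\ref{lem:value}, this proves linearizability.

\subsection{Time and Space}

Each operation performs $O(1)$ actions. In particular, an object-level \cd{close} discharges $O(1)$ handles, and each of them causes one block-level \cd{close}. At the object level $h=k$, so by Lemma~\ref{lem:count} we can take $h=O(kP)$ at the block level. A level has $3\Lambda P=O(hP^3)$ nodes. Besides the $SL$ words for the homes, an instance therefore uses $O(kP^3)$ data cells and $O(kP^4\sqrt S)$ slots. Announcements, busy bits and private lists add $O(kP^4)$ fields of $O(\log(kPS))$ bits, and each cleaner keeps one value.

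\begin{proof}[Proof of Result~\ref{res:upper}]
Divide the $M$ objects among $\lceil M/S\rceil$ independent instances, where $S=(kP)^\gamma$ for a constant $\gamma$ chosen below. Implement each cell by Theorem~\ref{thm:single}. Every action then takes $O(T)$ steps, except for slow LLs, which take $O(PT)$.

Let $N\ge(2P)^2$ be a sufficiently large power of $P$. An operation makes $O(1)$ calls to cells, so it contains a slow LL with probability at most $P^{-c}$. As $c\ge1$, this gives the bound in expectation as well. The amortized bound follows by summing the last statement of Theorem~\ref{thm:single} over all cells.

Apart from its homes, an instance uses at most $\gamma(kP)^\beta\sqrt S\,L$ words, where the constant $\beta$ depends on $c$ but not on $\gamma$. For large enough $\gamma$ this is at most $P^{-c}SL$. The total space is then at most $ML+\lceil M/S\rceil P^{-c}SL\le(1+P^{-c})ML+SL$.
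\end{proof}

\begin{proof}[Proof of Result~\ref{res:place}]
Use one instance, with $S=M$. Blelloch and Wei~\cite[Result 1]{BW} implement one $\ell$-word LL/SC object for $2P$ processes, each with one outstanding LL, from pointer-width read, write and CAS. Their algorithm is deterministic and linearizable, supports VL and CL, takes $O(\ell)$ worst-case time per operation, and uses $O(P^2\ell)$ words. Use a separate copy for each cell, clearing any previous link before each LL. Slots have $\ell=O(1)$ and data cells have $\ell=L$. Each action takes $O(L)$ steps, and the space is $ML+O(kP^6\sqrt M+kP^5L)$.
\end{proof}

\section{Conclusion and Discussion}

When all shared words have $W\ge2$ bits, the amortized and the expected step complexity of $L$-word LL/SC from CAS are both $\Theta(L+(\log P)/W)$. Logarithmic word size is thus necessary for constant time, while narrower words cost no more than the time it takes to read a process id. A tag or pointer in every object is not necessary, as long as the number of outstanding links is suitably bounded.

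Two questions about space remain. We made no attempt to minimize the additive polynomial, and we do not know how small it can be for constant $W$. We also do not know whether a deterministic constant time implementation at pointer width can have an overhead that is entirely independent of $M$.

\end{document}
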